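# On damping a control system with time-proportional delay on a star graph with indistinguishable scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lednov's damping problem for the pantograph equation on a temporal star graph, each scenario has its own control. We determine what remains when some scenarios must share a control. The outgoing edges are assumed to have equal lengths, distinct coefficient pairs and nonzero delay coefficients. Let $q$ be the contraction ratio and $\tau$ the branching time. We define an algebraic index $\rho$ such that, for $\tau$ outside a discrete set, horizons up to $q^{\rho-1}\tau$ save no energy compared with damping before the branching. Under a nondegeneracy condition on the root edge, every longer horizon saves energy. For $n$ scenarios sharing one control, $\rho=n$ if their delay coefficients are distinct, and the possible finite values of $\rho$ are exactly $1$ and the integers in $[n/2+1,n]$. We also characterize the case $\rho=\infty$. It includes three explicit scenarios for which the outgoing edges are useless for every horizon and every $\tau$.

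**Keywords:** pantograph equation, temporal graph, global delay, simultaneous damping, minimal energy, lower bound.

## 1. Introduction

The problem of bringing a system with aftereffect to rest at the least energy goes back to N.N. Krasovskii [1]. A.L. Skubachevskii [2] treated neutral equations with constant delay, and L.E. Rossovskii [3] solved the problem on an interval for a delay proportional to time. S.A. Buterin introduced global delay on graphs [4] and used it to pose the problem on temporal trees [5, 6], whose branches are alternative scenarios of the process.

A.P. Lednov [7] combined these two directions on a star graph with $m$ edges. We recall his problem for outgoing edges of equal length, measuring time from the root. In the notation of [7], the branching time is $\tau=T_1$ and the horizon is $S=T_1+T_j$. For $q>1$ and real $b_j,c_j,y_0$, the system is
$$\ell_1y(t):=y_1'(t)+b_1y_1(t)+c_1y_1(t/q)=u_1(t),\quad 0<t<\tau,\tag{1}$$
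$$\ell_jy(t):=y_j'(t)+b_jy_j(t)+c_jy_j(t/q)=u_j(t),\quad t>\tau,\quad j=\overline{2,m},\tag{2}$$
$$y_1(0)=y_0,\qquad y_j=y_1\ \text{ on }[0,\tau],\quad j=\overline{2,m}.\tag{3}$$
Here $y_1\in W_2^1[0,\tau]$ and $y_j\in W_2^1[0,S]$. Damping means that
$$y_j(t)=0,\quad S/q\le t\le S,\quad j=\overline{2,m},\tag{4}$$
and, for given weights $\alpha_j>0$, one solves
$$\mathcal J(y)=\alpha_1\int_0^\tau(\ell_1y)^2dt+\sum_{j=2}^m\alpha_j\int_\tau^S(\ell_jy)^2dt\to\min.\tag{5}$$

**Theorem 1** ([7]). *For $S>q\tau$, problem (3)–(5) has a unique solution. Its $W_2^1$-norm is at most $M|y_0|$, with $M$ independent of $y_0$.*

This theorem has since been extended to trees [8] and to neutral equations [9]. In [5–9] the outgoing controls are chosen separately, so the controller is assumed to learn the scenario at the moment of branching. We ask how far this assumption can be weakened. The scenarios are divided into classes, and one open-loop control must serve a whole class.

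The problem stays solvable, because the system can be damped on the root edge. The question is whether the outgoing edges are of any use. Assuming that the outgoing pairs $(b_j,c_j)$ are distinct and that their $c_j$ are nonzero, we answer it in terms of an index $\rho\in\mathbb N\cup\{\infty\}$.

* For $\tau$ outside a discrete set and $S\le q^{\rho-1}\tau$, the system can only be damped by bringing it to rest before the branching (Theorem 2).
* If $y_0c_1\ne0$ and $c_1^2\ne q^{2k-1}b_1^2$ for all $k\ge1$, every horizon $S>q^{\rho-1}\tau$ strictly lowers the energy (Theorem 3).
* A class of $n$ scenarios has $\rho=n$ if its $c_j$ are distinct. Unless all its $c_j$ coincide, it has $\rho\ge n/2+1$, and this is sharp. An explicit resonance condition is equivalent to $\rho=\infty$ (Theorem 4).
* The energy can exceed that of [7] by a factor exponential in $m$. With only three scenarios, it can exceed it by any prescribed power of $S$ (Theorem 5).

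Steering several systems with one input is known as simultaneous control; see, e.g., [10]. Rank conditions over rings of operators are standard for constant delays [11, 12], and control times proportional to the dimension are known for single-input difference equations [13]. Our index is modelled on these Kalman-type conditions. Such conditions decide whether *every* history can be steered. Here the history is common to all scenarios and is chosen by the controller, so a lower bound has to exclude *each* nonzero history. To our knowledge, this problem has not been considered before. We also use skew polynomials [14] and the $q$-analogue of a familiar argument on linearly dependent hypergeometric terms [15].

Section 2 states the problem and defines the index. Sections 3 and 4 prove the lower bound and its sharpness. Section 5 determines the values of the index, and the last section compares the energy with that of [7].

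## 2. Statement of the problem with indistinguishable scenarios

Throughout the paper we assume that
$$c_j\ne0\quad\text{and the pairs }(b_j,c_j)\text{ are distinct},\qquad j=\overline{2,m}.\tag{6}$$
Fix a partition of $\{2,\dots,m\}$ into classes, and let $S\ge\tau$. A trajectory is *admissible* if it satisfies (3), (4) and
$$\ell_iy=\ell_jy\ \text{ a.e. on }(\tau,S)\quad\text{whenever $i$ and $j$ lie in one class.}\tag{7}$$
We extend $y_j$, $j\ge2$, by zero to $t>S$. Then (7) holds on $(\tau,\infty)$.

**Lemma 1.** *The functional $\mathcal J$ has a unique minimizer among the admissible trajectories.*

*Proof.* The Cauchy problem (1)–(3) reduces to Volterra equations of the second kind. Its solution is therefore unique and depends affinely and continuously on the controls in $L_2$. Hence the controls of admissible trajectories form a closed affine subspace. It is nonempty, since any $y_1$ with $y_1(0)=y_0$ that vanishes on $[\tau/q,\tau]$ can be continued by zero. This subspace has a unique element of least weighted norm. ∎

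Denote the minimum by $E(S)$. It is nonincreasing in $S$. The value $E_0:=E(\tau)$ is the cost of damping on the root edge alone. The corresponding minimizer, continued by zero, is denoted by $y^0$. Put $I=(\tau/q,\tau)$ and $D=d/dt$.

Let $K$ be a set of $n$ scenarios. Put $B=\operatorname{diag}(b_j)_{j\in K}$, $C=\operatorname{diag}(c_j)_{j\in K}$, $\mathbf 1=(1,\dots,1)^\top$, and
$$H_k(s)=(-1)^{k-1}C^{-k}\prod_{i=1}^{k-1}(B+q^{-i}s)\,\mathbf 1,\qquad k\ge1.\tag{8}$$
Let $V_N$ be the span of $H_1,\dots,H_N$ over the field $\mathbb F=\mathbb R(s)$, and let $V=\bigcup_N V_N$. The *index* of $K$ is
$$\rho(K)=\min\{N\ge1:\ \mathbf 1\in V_N\},\qquad\min\varnothing=\infty.$$
The index of a subset does not exceed that of the set. The index $\rho$ of the partition is the largest index of its classes. In [7] all classes are singletons, and $\rho=1$.

Define a bijection $\sigma$ of $\mathbb F^n$ by
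$$(\sigma f)(s)=-C^{-1}(B+s/q)f(s/q).$$
It is additive, commutes with $B$ and $C$, and satisfies $\sigma(af)=a(s/q)\sigma f$ for $a\in\mathbb F$. Moreover,
$$\sigma H_k=H_{k+1},\qquad CH_1=\mathbf 1,\qquad BH_1=-(s/q)H_1-\sigma CH_1.\tag{9}$$
Let $V^\perp$ be the space of rows over $\mathbb F$ that annihilate $V$.

**Lemma 2.** (a) *The index $\rho(K)$ is finite if and only if $V=\mathbb F^n$, and this holds if and only if $H_1,\dots,H_n$ are independent over $\mathbb F$. In that case $\rho(K)\le n$.*

(b) *If $r\in V^\perp$, then $r(s)(B+s)^{-1}\mathbf 1=0$, and the row*
$$r^*(s):=r(s/q)(B+s/q)^{-1}C\tag{10}$$
*also belongs to $V^\perp$.*

*Proof.* If $H_{N+1}\in V_N$, then $\sigma V_N\subset V_N$, so $V=V_N$. Thus $H_1,\dots,H_{\dim V}$ is a basis of $V$. Since $\sigma$ preserves dimensions of subspaces, $\sigma V=V$.

Suppose that $\mathbf 1\in V$. By (9), $CH_1$ and $BH_1$ lie in $V$. Applying powers of $\sigma$, we see that $V$ is invariant under $B$ and $C$. By (6), every real diagonal matrix is a polynomial in $B$ and $C$. As $\mathbf 1\in V$, it follows that $V=\mathbb F^n$. The converse is obvious, and (a) is proved.

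The vector $-(B+s)^{-1}\mathbf 1$ equals $\sigma^{-1}H_1$, so it lies in $V$. Also $r^*\sigma f=-(rf)(s/q)$ for every $f$. Together with $\sigma V=V$, this gives (b). ∎

## 3. The lower bound

Fix a class $K$ and an admissible trajectory. Let $Y=(y_j)_{j\in K}$, and let $u$ be the common control of the class. For $t\ge\tau/q$ put $Y_k(t)=Y(q^kt)$, $k\ge0$, and $v_k(t)=u(q^kt)$, $k\ge1$. If $S\le q^N\tau$, then (2) and (4) give
$$(q^{-k}D+B)Y_k+CY_{k-1}=v_k\mathbf 1,\quad k=\overline{1,N},\qquad Y_N=0.\tag{11}$$
Solving successively for $Y_{N-1},\dots,Y_0$, we obtain
$$Y_0=\sum_{k=1}^NH_k(D)v_k\tag{12}$$
in the sense of distributions on $(\tau/q,\infty)$. On $I$ we have $Y_0=y_1\mathbf 1$.

We call a set $Z\subset(0,\infty)$ *discrete* if $Z\cap(0,R)$ is finite for every $R$. We shall use the following observation twice. Let $\Lambda_\tau$ be linear maps between fixed finite-dimensional spaces, analytic in $\tau\in\mathbb R$, with $\Lambda_0$ injective. Then $\Lambda_\tau$ is injective for all $\tau>0$ outside a discrete set, because $\det(\Lambda_\tau^\top\Lambda_\tau)$ is analytic on $\mathbb R$ and nonzero at the origin.

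An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Lemma 3.** *Let $2\le\rho(K)<\infty$. For $\tau$ outside a discrete set and $S\le q^{\rho(K)-1}\tau$, every admissible trajectory has $y_1=0$ on $I$.*

*Proof.* Put $N=\rho(K)-1$. For an open interval $\Delta$, let $\Sigma(\Delta)$ be the space of tuples $(Y_0,\dots,Y_N)$ of functions in $W^1_{2,\mathrm{loc}}(\Delta;\mathbb R^n)$ that satisfy (11) with some scalar functions $v_k$ and have $Y_0=\varphi\mathbf 1$ with some scalar $\varphi$. Every such tuple satisfies (12) on $\Delta$.

By Lemma 2 and the definition of the index, the columns $\mathbf 1,H_1,\dots,H_N$ are independent. Their matrix therefore has a nonzero minor $\delta(s)$ of order $N+1$. Applying the adjugate of this submatrix to the corresponding rows of (12), we get $\delta(D)\varphi=\delta(D)v_k=0$. By (11), also $\delta(D)Y_k=0$ for all $k$. Thus $\Sigma:=\Sigma(\mathbb R)$ is a finite-dimensional space of analytic tuples, independent of $\tau$, and each element of $\Sigma(I)$ extends to an element of $\Sigma$.

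An admissible trajectory gives an element of $\Sigma(I)$. Since $Y$ is continuous at the points $q^k\tau$, the extension lies in the kernel of the map
$$\Lambda_\tau(Y_0,\dots,Y_N)=\big(Y_k(\tau)-Y_{k+1}(\tau/q)\big)_{k=0}^{N-1}$$
on $\Sigma$. This map is analytic in $\tau$.

It remains to check that $\Lambda_0$ is injective. Since $Y_N=0$, a tuple in its kernel has $Y_k(0)=0$ for all $k$. Multiplying the tuple by the indicator of $(0,\infty)$ then gives another element of $\Sigma$. That element is analytic and vanishes for $t<0$, so it is zero. By analyticity, the original tuple is zero as well. ∎

For infinite index this argument fails, since the $v_k$ need not satisfy any differential equation. We use the behaviour of the trajectory at the vertex instead. Write
$$\mathcal L_\tau f(s)=\int_0^\infty e^{-sx}f(\tau+x)\,dx.$$

**Lemma 4.** *Let $\rho(K)=\infty$. For $\tau$ outside a discrete set and all $S\ge\tau$, every admissible trajectory has $y_1=0$ on $I$.*

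*Proof.* The degree of a rational function is its order of growth at infinity, and the degree of a row is the largest degree of its entries. Since $\mathbf 1\notin V$, there are rows $r\in V^\perp$ with $r\mathbf 1\ne0$. Choose one that maximizes the nonpositive integer $\deg(r\mathbf 1)-\deg r$. After multiplication by a scalar, we may assume that $r$ is polynomial. Put
$$P(s)=r(s)\mathbf 1,\qquad Q(s)=r(s)(B+s)^{-1}C\mathbf 1=(r^*\mathbf 1)(qs).$$
We have $r^*\in V^\perp$ and $\deg r^*=\deg r-1$. By the choice of $r$,
$$Q=0\quad\text{or}\quad\deg Q<\deg P.\tag{13}$$

Formula (12), with $N$ large, gives $r(D)Y=0$ on $(\tau/q,\infty)$. Hence $y_1$ coincides on $I$ with a function $\varphi$ from the finite-dimensional space $\Sigma=\ker P(D)$ of exponential polynomials on $\mathbb R$. Let $w$ be the continuous vector function that vanishes for $t\le\tau$ and solves
$$w'+Bw=(u-\varphi')\mathbf 1-\varphi(t)B\mathbf 1-\varphi(t/q)C\mathbf 1,\qquad t>\tau.$$
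By (2) and (3), $w=Y-\varphi\mathbf 1$ on $(\tau/q,q\tau)$. So the distribution $r(D)w$ vanishes on this interval.

Lemma 2(b) gives $r(B+s)^{-1}\mathbf 1=0$, and therefore $r(B+s)^{-1}B\mathbf 1=P$. The Laplace transform of $r(D)w$ is thus $r(s)\mathcal L_\tau w(s)=-\Lambda_\tau\varphi(s)$, where
$$\Lambda_\tau\varphi(s):=P(s)(\mathcal L_\tau\varphi)(s)+qQ(s)(\mathcal L_{\tau/q}\varphi)(qs).$$
This function is rational. Consequently $r(D)w$ is the sum of a distribution supported at $\tau$ and an exponential polynomial restricted to $(\tau,\infty)$. It vanishes near $\tau$, so it is zero. Hence $\Lambda_\tau\varphi=0$.

On $\Sigma$ we have $\mathcal L_\tau=\mathcal L_0e^{\tau D}$. Thus $\Lambda_\tau$ is analytic in $\tau$ and takes values in a fixed finite-dimensional space. For $\tau=0$ and $\varphi\ne0$, the first term of $\Lambda_0\varphi$ is nonzero, and by (13) the second cannot cancel it. So $\Lambda_0$ is injective. The maps $\Lambda_\tau$ do not depend on $S$, and the lemma follows. ∎

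The next lemma needs no exceptional set.

**Lemma 5.** *Let $K$ be a class of $n$ scenarios, and let $\tau>0$ be arbitrary. Every admissible trajectory has $y_1=0$ on $I$ in each of the following cases:*

(a) *$b_j=\beta_0+\beta_1c_j$ for some $\beta_0,\beta_1$ and all $j\in K$, and $S\le q^{n-1}\tau$;*

(b) *the $c_j$, $j\in K$, are not all equal, and $S\le q^N\tau$ for some $N\in\mathbb N$ with $N(N-1)<n$.*

*Proof.* (a) By (6), the $c_j$ are distinct. Hence there is a real row $r$ with $r\mathbf 1=1$ and $rC^{-k}\mathbf 1=0$ for $k=\overline{1,n-1}$. By (8), $H_k$ is a combination of $C^{-1}\mathbf 1,\dots,C^{-k}\mathbf 1$. Multiplying (12), with $N=n-1$, by $r$ gives the claim.

(b) Suppose that $y_1\not\equiv0$ on $I$. Let $L\le N$ be the largest number with $v_L\not\equiv0$ on $I$. If $L=1$, then (12) forces all $c_j$ to be equal, so $L\ge2$. By (11), $Y_L=0$ and $CY_{L-1}=v_L\mathbf 1$ on $I$. Thus $v_L\in W_2^1(I)$, and $v_L(\tau)=0$ because $Y_{L-1}(\tau)=Y_L(\tau/q)$. It follows that $v_L$ and $v_L'$ are linearly independent on $I$.

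For $\psi\in C_0^\infty(I)$ define the polynomial
$$G_\psi(x,z)=\sum_{k=1}^L(-1)^{k-1}\Big\langle\prod_{i=1}^{k-1}(z+q^{-i}xD)v_k,\psi\Big\rangle.$$
By (12), $F_\psi:=xG_\psi-\langle y_1,\psi\rangle$ vanishes at the $n$ distinct points $(1/c_j,b_j/c_j)$.

Choose $\psi_1$ with $\langle y_1,\psi_1\rangle\ne0$ and $\langle v_L,\psi_1\rangle\ne0$. Then $F_{\psi_1}$ has total degree $L$. As a polynomial in $z$, its leading coefficient is a nonzero constant times $x$, and its free term is the only coefficient not divisible by $x$. By Eisenstein's criterion for the reversed polynomial, $F_{\psi_1}$ is irreducible in $\mathbb C[x,z]$.

Choose $\psi_2$ orthogonal to $y_1$ but not to both $v_L$ and $v_L'$. The coefficients of $z^{L-1}$ and $xz^{L-2}$ show that $G_{\psi_2}$ has degree exactly $L-1$. It vanishes at the same $n$ points and is coprime to $F_{\psi_1}$. Bézout's theorem gives $n\le L(L-1)$, a contradiction. ∎

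We can now state the lower bound.

**Theorem 2.** *Assume (6). There is a discrete set $Z$, depending only on $q$, the outgoing coefficients and the partition, with the following property. Let $\tau\notin Z$ and $\tau\le S\le q^{\rho-1}\tau$, where $S$ has no upper bound if $\rho=\infty$. Then every admissible trajectory vanishes on $[\tau/q,\tau]$, the minimizer is $y^0$, and*
$$E(S)=E_0.$$
*In the cases of Lemma 5, these conclusions hold for every $\tau>0$.*

*Proof.* The vanishing follows from Lemmas 3 and 4, applied to a class of index $\rho$, or from Lemma 5. For $\rho=1$ it is condition (4). It implies that the first term of (5) is at least $E_0$. On the other hand, $y^0$ is admissible and $\mathcal J(y^0)=E_0$. ∎

## 4. Sharpness of the threshold

In this section we use the condition
$$y_0\ne0,\qquad c_1\ne0,\qquad c_1^2\ne q^{2k-1}b_1^2\quad\text{for all integers }k\ge1.\tag{14}$$

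**Lemma 6.** *Under (14), the control $p=\ell_1y^0$ is not an exponential polynomial on any subinterval of $I$.*

*Proof.* Write $b,c,f$ for $b_1,c_1,y_1^0$. Variations supported in $(0,\tau/q)$ give the Euler equation
$$-p'(t)+bp(t)+qc\,p(qt)=0,\qquad0<t<\tau/q.$$
Hence $p\in W_2^1[0,\tau/q]$. On $I$ we have $p(t)=cf(t/q)$, so $p$ is bounded on $(0,\tau)$.

For $t\in I$ and $k\ge0$ put $f_k(t)=f(q^{-k}t)$ and $p_k(t)=p(q^{-k}t)$. Then $f_0=0$ and
$$(b+q^kD)f_k+cf_{k+1}=p_k\quad(k\ge0),\qquad(b-q^kD)p_k+qc\,p_{k-1}=0\quad(k\ge1).\tag{15}$$
In particular, $p_0=cf_1$. By induction on $\nu$, the derivatives of order $\nu$ of all these functions are bounded on $I$ by $M^{\nu+1}$, with $M$ independent of $k$ and $\nu$. They therefore extend to entire functions that satisfy (15) and are $O(e^{M|t|})$ uniformly in $k$.

For $k\ge1$ put
$$\eta_k(t)=f_k(t)-f_{k-1}(t/q),\qquad\pi_k(t)=p_k(t)-p_{k-1}(t/q).$$
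These functions satisfy the first equation of (15) for $k\ge1$ and the second for $k\ge2$. Continuity of $f$ gives $\eta_k(\tau)=0$ for $k\ge1$. Continuity of $p$ on $(0,\tau/q)$ gives $\pi_k(\tau)=0$ for $k\ge2$. Denoting $\mathcal L_\tau$ by a hat, we get, for large $s>0$,
$$\hat\eta_k=\frac{\hat\pi_k-c\hat\eta_{k+1}}{q^ks+b}\quad(k\ge1),\qquad\hat\pi_k=\frac{qc\,\hat\pi_{k-1}}{q^ks-b}\quad(k\ge2).\tag{16}$$
Since $\hat\eta_k(s)$ is bounded in $k$, iteration yields
$$(qs+b)\hat\eta_1(s)=\Theta(s)\hat\pi_1(s),\qquad\Theta(s)=1+\sum_{k=2}^\infty\prod_{i=2}^k\frac{qc^2}{b^2-q^{2i}s^2}.\tag{17}$$

The function $\Theta$ is even and holomorphic at infinity, $\Theta(\infty)=1$, and
$$(b^2-q^4s^2)(\Theta(s)-1)=qc^2\Theta(qs).\tag{18}$$
Suppose that $\Theta$ is rational. If it had a nonzero pole, take one of least modulus, $s_0$. The right side of (18) would have a pole at $s_0/q$, while the left side would not. Hence $\Theta$ is a polynomial in $s^{-2}$, of some degree $k$. Here $k\ge1$ because $c\ne0$. Comparing the coefficients of $s^{-2k}$ in (18) gives $b^2=q^{1-2k}c^2$, contrary to (14). So $\Theta$ is not rational.

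Now suppose that $p$ is an exponential polynomial on a subinterval of $I$. Then the entire functions $p_0$ and $\eta_1=p_0/c$ are exponential polynomials. By (15), so are $p_1$ and $\pi_1$. Thus $\hat\eta_1$ and $\hat\pi_1$ are rational, and (17) forces both to be zero. By (16), all $\pi_k$ and $\eta_k$ vanish. As $f_0=0$, all $f_k$ vanish, which contradicts $f(0)=y_0\ne0$. ∎

**Theorem 3.** *Assume (6), and let $\rho<\infty$, $\tau>0$ and $S>q^{\rho-1}\tau$. Then some admissible trajectory does not vanish identically on $[\tau/q,\tau]$. If (14) holds, then*
$$E(S)<E_0.$$
*In particular, under (14) and for $\tau\notin Z$, the equality $E(S)=E_0$ holds exactly when $S\le q^{\rho-1}\tau$.*

*Proof.* Clearing denominators, we find a polynomial $a\ne0$, the same for all classes, and polynomials $a_{K,k}$ such that
$$a\mathbf 1=\sum_{k=1}^\rho a_{K,k}H_k\quad\text{for each class }K.$$
The interval $\Delta=(\tau/q,\min\{\tau,q^{-\rho}S\})$ is nonempty. Take a nonzero $\psi\in C_0^\infty(\Delta)$, and put $w_1=a(D)\psi\ne0$.

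For each class put $v_k=a_{K,k}(D)\psi$, and define $Y_\rho,\dots,Y_0$ by (11) with $N=\rho$. These functions are smooth and supported in $\Delta$, and $Y_0=w_1\mathbf 1$ by (12). Set
$$(w_j(t))_{j\in K}=\sum_{k=0}^{\rho-1}Y_k(q^{-k}t).$$
The $k$-th term is supported in $q^k\Delta$. Hence $w$ satisfies (3) with zero initial value, and it satisfies (4). By (11), it also satisfies (7). So $y^0+\varepsilon w$ is admissible for every real $\varepsilon$, which proves the first claim.

We have $\ell_jy^0=0$ for $j\ge2$, and $w_1(t/q)=0$ for $t\le\tau$. Therefore
$$\mathcal J(y^0+\varepsilon w)=E_0+2\varepsilon\alpha_1\int_\Delta p\,(D+b_1)a(D)\psi\,dt+\varepsilon^2\mathcal J(w).$$
If $E(S)=E_0$, the integral vanishes for every $\psi$. Then $a(-D)(b_1-D)p=0$ on $\Delta$, which contradicts Lemma 6. The last claim follows from Theorem 2. ∎

## 5. Values of the index

We first show that a finite index other than $1$ grows at least linearly with the number of scenarios.

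**Lemma 7.** *If $K$ has $n$ elements and $2\le\rho(K)<\infty$, then $n\le2\rho(K)-2$.*

*Proof.* Consider the ring of skew polynomials $\sum a_k(s)\sigma^k$, $a_k\in\mathbb F$, with the rule $\sigma a(s)=a(s/q)\sigma$. Degrees in $\sigma$ add under multiplication. The ring acts on $\mathbb F^n$, and its action commutes with $B$ and $C$.

Put $d=\rho(K)-1\ge1$. By the definition of the index and (9),
$$CH_1=AH_1,\qquad BH_1=-GH_1,$$
where $A=\sum_{k=0}^da_k\sigma^k$, $a_d\ne0$, and $G=s/q+\sigma A$. Hence $BCH_1=-AGH_1$ and $CBH_1=-GAH_1$. Since $BC=CB$, the commutator $[A,G]$ annihilates $H_1$.

We have $[A,G]=q^{-1}[A,s]+[A,\sigma]A$, where
$$[A,s]=\sum_{k=1}^d(q^{-k}-1)s\,a_k\sigma^k,\qquad[A,\sigma]=\sum_{k=0}^d\big(a_k(s)-a_k(s/q)\big)\sigma^{k+1}.$$
The first term has degree exactly $d$. The product $[A,\sigma]A$ is either zero or has degree between $d+1$ and $2d+1$. Neither term contains $\sigma^0$. Thus $[A,G]$ is a nonzero combination of $\sigma,\dots,\sigma^{2d+1}$.

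It follows that $H_2,\dots,H_{2d+2}$ are dependent. Applying $\sigma^{-1}$, we see that $H_1,\dots,H_{2d+1}$ are dependent. Lemma 2(a) gives $n\le2d$. ∎

**Lemma 8.** *If the $c_j$ of a set of $n$ scenarios are distinct, its index is $n$. Moreover, for every $q>1$ and all integers $d,n$ with $2\le d\le n\le2d-2$, there is a set of $n$ scenarios satisfying (6) whose index is $d$.*

*Proof.* The leading coefficient of $H_k$ is a nonzero multiple of $C^{-k}\mathbf 1$. If the $c_j$ are distinct, Vandermonde's formula shows that both $\det[\mathbf 1,H_1,\dots,H_{n-1}]$ and $\det[H_1,\dots,H_n]$ are nonzero. This proves the first claim.

For the second, we construct a real polynomial $\chi$ of degree $d$ with $\chi(0)=1$ and with $d$ distinct positive roots, of which $d-2$ satisfy
$$\chi(qx)=1-q.\tag{19}$$
For $d=2$ there is nothing to do. For $d\ge3$ take
$$\chi(x)=\Big(1-\frac x\varepsilon\Big)\prod_{l=0}^{d-2}\Big(1-\frac x{x_l}\Big),\qquad x_0=1.$$
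Condition (19) at $x_0,\dots,x_{d-3}$ reads
$$\prod_{l=0}^{d-2}\Big(1-\frac{qx_i}{x_l}\Big)=\frac{(1-q)\varepsilon}{\varepsilon-qx_i},\qquad i=\overline{0,d-3}.$$
For $\varepsilon=0$ this system has the solution $x_l=q^l$. At that point only the factor with $l=i+1$ vanishes in the $i$-th product. The Jacobian with respect to $x_1,\dots,x_{d-2}$ is therefore triangular with nonzero diagonal. The implicit function theorem gives the required $\chi$ for small $\varepsilon>0$.

Write $\chi(x)=1-\sum_{k=1}^d\gamma_kx^k$, and put $\omega_k(s)=(-1)^{k-1}\prod_{i=1}^{k-1}(1+q^{-i}s)$. The entries of $H_k$ for the scenarios $(b,c)=(1,1/x)$ and $(b,c)=(q,1/x)$ are, respectively,
$$x^k\omega_k(s)\qquad\text{and}\qquad x^k\omega_k(s)\frac{s+q^k}{s+q}.$$
The corresponding entries of $\sum_{k=1}^d(\gamma_k/\omega_k)H_k$ are
$$1-\chi(x)\qquad\text{and}\qquad\frac{s(1-\chi(x))+1-\chi(qx)}{s+q}.$$

Take the $d$ scenarios $(1,1/x)$ with $\chi(x)=0$. Add $n-d$ scenarios $(q,1/x)$, where $x$ runs over roots satisfying (19). All the above entries then equal $1$, so the index is at most $d$. It is at least $d$, because the first $d$ scenarios have distinct $c_j$. ∎

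Call $K$ *resonant* if it contains a subset of the form
$$(b_j,c_j)=(q^{k_j}b,\ q^{l_j}c),\qquad b\ne0,\quad k_j,l_j\in\mathbb Z,\quad0\le k_j\le l_j,\tag{20}$$
for which the polynomials
$$g_j(s)=s^{l_j-k_j}\prod_{i=0}^{k_j-1}(s+q^ib)$$
are linearly dependent over $\mathbb R$.

**Lemma 9.** *The index $\rho(K)$ is infinite if and only if $K$ is resonant.*

*Proof.* Consider a set of $\nu$ scenarios of the form (20). The identity
$$\frac{s+b_j}{c_j}=\frac{s+b}{c}\cdot\frac{g_j(s/q)}{g_j(s)}$$
shows that the $j$-th entry of $H_k$ is
$$\frac{g_j(q^{-k}s)}{c_j\,g_j(s/q)}\prod_{i=1}^{k-1}\Big(-\frac{b+q^{-i}s}{c}\Big).\tag{21}$$
By Lemma 2(a), the index of this set is infinite exactly when the $\nu\times\nu$ determinant $\det(g_j(q^{-k}s))$, $k=\overline{1,\nu}$, vanishes identically. It does so if the $g_j$ are dependent. If they are independent, pass to a basis of their span with distinct degrees. The leading coefficient of the determinant is then a nonzero multiple of a Vandermonde determinant. Thus a set of the form (20) has infinite index if and only if its $g_j$ are dependent.

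It remains to show that an inclusion-minimal set of infinite index has the form (20). For such a set, a nonzero row $r\in V^\perp$ has no zero entries, since otherwise Lemma 2(a) would give a smaller set of infinite index. Hence $\dim V^\perp=1$, and $r^*$ is an $\mathbb F$-multiple of $r$. By (10), the rational function $f=r_i/r_j$ satisfies
$$\frac{f(qs)}{f(s)}=\frac{c_i(s+b_j)}{c_j(s+b_i)}.$$
Letting $s\to\infty$ gives $c_i\in q^{\mathbb Z}c_j$. On each orbit $q^{\mathbb Z}s_0$, including $\{0\}$, the left side has as many zeros as poles, counted with multiplicity. Hence $b_i\in q^{\mathbb Z}b_j$.

If all $b_j$ were zero, the $c_j$ would be distinct, and the index would be finite by Lemma 8. So all $b_j$ lie in one nonzero orbit, and so do all $c_j$. Choosing first $b$ and then $c$ of small enough modulus in these orbits, we obtain (20). ∎

Clearly, $\mathbf 1\in V_1$ exactly when all $c_j$ are equal. Together with Lemmas 2 and 7–9, this proves the following result.

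**Theorem 4.** *Let $K$ be a set of $n$ scenarios satisfying (6).*

(a) *The index is $1$ if and only if all $c_j$ are equal. It is $n$ if the $c_j$ are distinct.*

(b) *The index is infinite if and only if $K$ is resonant.*

(c) *If the index is neither $1$ nor infinite, then*
$$\frac n2+1\le\rho(K)\le n.$$
*For each $q>1$, every integer in this range is the index of some set of $n$ scenarios.*

**Example 1.** Let $bc\ne0$, and let a class consist of the scenarios
$$(b,c),\qquad(b,qc),\qquad(qb,qc).$$
Their polynomials are $1$, $s$ and $s+b$, so the class is resonant. By (21), the row $r=(-b,\,-s,\,s+qb)$ annihilates every $H_k$, while $r\mathbf 1=(q-1)b$ is a nonzero constant. Applying $r(D)$ to (12) gives $y_1=0$ on $I$. Thus $E(S)=E_0$ for all $\tau>0$ and all $S\ge\tau$, with no exceptional set. By Theorem 4(a), any perturbation that makes the three delay coefficients distinct and keeps them nonzero reduces the index to $3$.

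## 6. Comparison with scenario-dependent control

Let $E_*(S)$ be the minimal energy in Lednov's problem (3)–(5). In this section $E(S)$ refers to the partition with a single class.

**Theorem 5.** *Assume (6). Let $\tau>0$, $\gamma>1/2$, $\alpha_1=\alpha_2+\dots+\alpha_m=1$, and*
$$b_j\ge1,\qquad0<|c_j|\le\tfrac12q^{-\gamma},\qquad j=\overline{1,m}.$$
*There is $\kappa>0$, depending only on $q,\gamma,\tau,b_1,c_1$, for which the following hold.*

(a) *If $m\ge4$, $b_2=\dots=b_m$ and $S=q^{m-2}\tau$, then $E(S)\ge\kappa\,q^{(2\gamma-1)m}E_*(S)$.*

(b) *If $m=4$ and the scenarios are as in Example 1, then $E(S)\ge\kappa\,S^{2\gamma-1}E_*(S)$ for all $S\ge q^2\tau$.*

*Proof.* We may assume that $y_0\ne0$. In both cases $E(S)=E_0$, by Theorem 2 with Lemma 5(a), and by Example 1.

The ratio $E_0/y_0^2$ depends only on $q,\tau,b_1,c_1$, and it is positive. Indeed, if $\ell_1y=0$ and $y_1=0$ on $I$, then (1) gives $y_1=0$ successively on $q^{-1}I,q^{-2}I,\dots$, so $y_0=0$. It therefore suffices to prove that
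$$E_*(S)\le My_0^2S^{1-2\gamma},\qquad S\ge q^2\tau,\tag{22}$$
with $M$ depending only on $q,\gamma,\tau$.

Let $z_j$ be the solution of (1)–(3) with zero controls. Power decay of pantograph solutions is classical [16], but we need a bound that is uniform in $j$. We claim that
$$|z_j(t)|<\zeta(t):=2|y_0|\Big(1+\frac t{4\gamma}\Big)^{-\gamma},\qquad t\ge0.$$
Note that $\zeta(t/q)\le q^\gamma\zeta(t)$ and $\zeta'\ge-\zeta/4$. At a first point of contact we may assume, after a change of sign, that $z_j(t)=\zeta(t)$. The equation then bounds the left derivative:
$$z_j'(t-0)\le-\zeta(t)+\tfrac12q^{-\gamma}\zeta(t/q)\le-\tfrac12\zeta(t)<\zeta'(t).$$
This is impossible at a first contact, and the claim follows.

Fix a smooth function $\xi$ with $\xi=1$ on $[0,q^{-2}]$ and $\xi=0$ on $[q^{-1},\infty)$. Put $y_j(t)=\xi(t/S)z_j(t)$. This trajectory satisfies (3) and (4), and $\ell_1y=0$. For $j\ge2$,
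$$\ell_jy(t)=S^{-1}\xi'(t/S)z_j(t)+c_j\big(\xi(t/(qS))-\xi(t/S)\big)z_j(t/q).$$
This function vanishes for $t<S/q^2$ and is $O(|y_0|S^{-\gamma})$ on $(S/q^2,S)$, uniformly in $j$. Squaring, integrating and summing with the weights $\alpha_j$ gives (22). ∎

We do not know whether the set $Z$ in Theorem 2 can always be taken empty, or whether the restrictions on $c_1$ in (14) are needed for Theorem 3.
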